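# Distributed Parameter Estimation in Networks Without Concavity

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how far the consistency theorem of Rahnama Rad and Tahbaz-Salehi extends beyond concave log-likelihoods. Agents observe independent signals, pool their beliefs geometrically over a fixed strongly connected network, and report the mode. Log-priors are bounded, and consistency is meant in Wald's sense. With no regularity assumption beyond measurability, we prove that all agents are consistent on all networks if and only if ordinary maximum likelihood is consistent for every positive mixture of their observation models. For identical agents, this is equivalent to centralized consistency, and we give a finite-sample comparison whose constant is optimal as the number of agents grows. For heterogeneous agents, the equivalence with centralized consistency fails. We construct an analytic model, satisfying all the original assumptions except concavity, in which the centralized estimator is consistent and efficient, yet on every network each agent's belief is eventually unbounded and has no mode. More generally, up to its boundary, any closed convex set of centrality vectors can be the set on which the agents are consistent.**

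## I. Introduction

A basic question about any distributed estimator is whether it works whenever its centralized counterpart does. Rahnama Rad and Tahbaz-Salehi [1] study agents who multiply the likelihood of each new signal by a geometric mean of their neighbors' beliefs, and who estimate the parameter by the mode of the result. They show that these estimates are consistent on every strongly connected network, even if no agent can identify the parameter alone. They also show that doubly stochastic weights give centralized efficiency. Their proof of consistency uses concavity of the log-likelihoods, and they remark that their assumptions can be weakened considerably.

This paper finds the limit of that weakening. The natural guess is that consistency of centralized maximum likelihood suffices. After all, with doubly stochastic weights, an agent's log-belief is proportional to the centralized log-likelihood, except for corrections to the weights that decay geometrically with the age of a signal. Throughout, consistency has the form established by Wald [2]: the likelihood of parameters away from the truth becomes uniformly negligible relative to that of the truth.

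We show that the guess is right for identical agents, in any model with measurable suprema. In that case, with flat priors, joining a network of $n$ agents multiplies the probability of preferring some point of a given set to the truth by at most $(1+o(1))n$. Neither the factor $n$ nor the sample size in this comparison can be improved.

For heterogeneous agents the guess is wrong. There is an analytic model in which centralized maximum likelihood is efficient and every agent fails on every network. The correct benchmark is an observer who polls one agent per period, chosen at random according to eigenvector centrality. The centrality vectors for which this observer is consistent form a convex set. Its interior describes exactly the networks whose consistency survives small changes of the weights, and every open convex set arises in this way. In particular, a network can be consistent when centralized maximum likelihood is not.

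Our work is related to the literature on geometric pooling, much of which treats finitely many hypotheses [3], [4]. In that setting, Scala et al. [5] quantify a persistent gap between decentralized and centralized performance. For continuous parameters, the closest results are those of Uribe, Olshevsky, and Nedić [6] on compact parameter sets, and of Wu and Uribe [7], who prove posterior consistency, contraction rates, and Bernstein–von Mises theorems. These give sufficient conditions for the *mass* of the beliefs to concentrate, which does not by itself control the mode. Sufficient conditions are also known for weighted likelihood estimators [8]. To our knowledge, neither a necessary and sufficient condition for the estimator of [1] nor a separation from centralized maximum likelihood has been given before.

Several of our tools have classical origins. Lemma 1 adapts the reflection proof of Kahane's contraction principle [9] to one-sided suprema of uncentered sums. Montgomery-Smith [10] proves related comparisons for norms. The conditional fourth-moment argument in Theorem 2 is familiar from decoupling [11]. Inconsistency through overfitting goes back to Bahadur [12], and the ability of one sinusoid to fit arbitrary data is a standard example in learning theory [13].

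Section II presents the model. Section III treats identical agents, and Section IV characterizes consistency in general. Section V constructs the examples, and Section VI concludes.

## II. The Model

### A. Agents and Observations

There are $n\ge2$ agents and an unknown parameter $\theta^*$ in a metric space $(\Theta,d)$. At each time $t\ge1$, agent $j$ observes a signal $s^j_t$ with density $\ell_j(\cdot|\theta^*)$. Signals are independent across agents and over time. We write

$$f_j(\theta,s)=\log\frac{\ell_j(s|\theta)}{\ell_j(s|\theta^*)}\in[-\infty,\infty),$$

with the convention $0\cdot(-\infty)=0$. The agents are *identical* if $\ell_1=\dots=\ell_n$.

For a random function $F$ on $\Theta$, a set $S\subseteq\Theta$, and $x\in\mathbb R$, let

$$P_{S,x}[F]=\mathbb P\Big(\sup_{\theta\in S}F(\theta)>x\Big).$$

Our only regularity assumption is that these suprema are measurable when $F$ is a nonnegative combination of log-likelihood ratios. This is automatic if $S$ is countable, or if $\Theta$ is separable and the likelihoods are continuous in $\theta$.

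By comparison, [1] takes $\theta^*$ in the interior of a convex Euclidean set and assumes global identifiability: each $\theta\ne\theta^*$ changes the signal distribution of some agent. It also requires the log-likelihoods to be measurable, twice continuously differentiable, square integrable, and concave, with Hessians dominated by an integrable function near $\theta^*$.

### B. Network Structure

A *network* is a stochastic matrix $W=[w_{ij}]$ with positive diagonal and a strongly connected graph. Let $\Delta$ be the probability simplex in $\mathbb R^n$, and let $\Delta^\circ$ be its set of positive vectors. Interiors of subsets of $\Delta$ are taken in its affine hull.

The rows of $W^k$ converge geometrically to the stationary distribution $z\in\Delta^\circ$, which we call the *centrality vector*. Consequently,

$$w_*=\inf\{[W^k]_{ij}:k\ge0,\ [W^k]_{ij}>0\}>0,\qquad D=\prod_{k\ge0}\max_{i,j}\frac{[W^k]_{ij}}{z_j}<\infty. \tag{1}$$

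Every factor in $D$ is at least one.

### C. Belief Dynamics and Estimates

As in [1], the log-beliefs satisfy

$$\nu_{i,t+1}(\theta)=\lambda\log\ell_i(s^i_{t+1}|\theta)+\sum_jw_{ij}\nu_{j,t}(\theta),\qquad\lambda>0,$$

and agent $i$ reports a maximizer of $\nu_{i,t}$. We omit normalizing constants, which do not affect the mode, and assume that the log-priors $\nu_{j,0}$ are bounded. Then $\nu_{i,t}(\theta)-\nu_{i,t}(\theta^*)$ differs by a uniformly bounded amount from $\lambda G_{i,t}(\theta)$, where

$$G_{i,t}(\theta)=\sum_{\tau=1}^t\sum_{j=1}^n[W^{t-\tau}]_{ij}\,f_j(\theta,s^j_\tau). \tag{2}$$

For flat priors the difference is zero. Let $T_{i,t}$ be the $i$th row of $\sum_{k<t}W^k$. It lists the total weights that (2) gives to the $n$ agents, and $T_{i,t}/t\to z$.

*Definition:* A sequence of random functions $F_t$ with $F_t(\theta^*)=0$ is *consistent* if, for every $\epsilon>0$,

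$$\sup_{d(\theta,\theta^*)\ge\epsilon}F_t(\theta)\xrightarrow{p}-\infty.$$

It is *strongly consistent* if the convergence is almost sure. Agent $i$ is (strongly) consistent if $G_{i,t}$ is.

This property forces maximizers of $F_t$ to converge to $\theta^*$. The same holds for any estimates at which $F_t$ stays bounded below.

### D. Benchmarks

The *centralized* log-likelihood ratio is $\Lambda^c_t=\sum_{\tau\le t}\sum_jf_j(\cdot,s^j_\tau)$.

For $\zeta\in\Delta^\circ$, let $J_1,J_2,\dots$ be i.i.d. with distribution $\zeta$, independent of the signals. The *polling* log-likelihood ratio is

$$\Lambda^\zeta_t(\theta)=\sum_{\tau=1}^tf_{J_\tau}(\theta,s^{J_\tau}_\tau).$$

This is the ordinary, unweighted log-likelihood ratio of $t$ i.i.d. pairs $(j,s)$ with density $\zeta_j\ell_j(s|\theta)$. We define

$$\mathcal Z=\{\zeta\in\Delta^\circ:\Lambda_t^\zeta\text{ is consistent}\}.$$

This set does not depend on the network. For identical agents, $\Lambda_t^\zeta$ has the distribution of the log-likelihood ratio of one isolated agent, which we denote by $\Lambda_t$.

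## III. Identical Agents

We begin with a lemma that bounds the effect of splitting each term of a sum among several independent copies. All lemmas are proved in the Appendix.

Let $\bar k$ be the smallest integer of the form $2^a3^b$ that is at least $k$. Then $\bar k<2k$. Moreover, $\bar k/k\to1$, because $\log 2/\log3$ is irrational.

*Lemma 1:* Let $X_{lh}$, for $l\le N$ and $h\le k$, be independent random functions from $\Theta$ to $[-\infty,\infty)$, whose distributions depend only on $l$. For each $l$, let $(p_{l1},\dots,p_{lk})$ be a probability vector. Then, for all $S$ and $x$,

$$P_{S,x}\Big[\sum_l\sum_hp_{lh}X_{lh}\Big]\le\bar k\;P_{S,x}\Big[\sum_lX_{l1}\Big].$$

No moments are required, and the weights may be arbitrarily small. This gives our first result.

*Theorem 1:* Suppose that the agents are identical.

(a) For every network and all $i,t,S,x$,

$$P_{S,x}[G_{i,t}]\le\bar n\,P_{S,x}[\Lambda_t]. \tag{3}$$

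(b) On no network does (3) hold for all models with $\bar n$ replaced by a constant smaller than $n$.

(c) For all integers $m>t\ge1$ and all $\delta>0$, there is a finite model in which, with $S=\Theta\setminus\{\theta^*\}$,

$$\mathbb P\Big(\sup_S\Lambda_m\ge0\Big)\le\delta,$$

while $\sup_SG_{i,\tau}>0$ surely, for every network, every agent $i$, and every $1\le\tau\le t$.

*Proof:* (a) Apply Lemma 1 with $l=\tau$ and $k=n$, taking the $i$th row of $W^{t-\tau}$ as the probability vector.

(b) Let $\Theta=\{\theta^*,\theta_1\}$, $S=\{\theta_1\}$, and $x=0$. Signals are binary, and equal one with probability $\delta$ under $\theta^*$ and $1/2$ under $\theta_1$. Let $N_t$ be the number of positive weights in (2), so that $N_t/t\to n$.

Fix $t$. For small $\delta$, each of $G_{i,t}(\theta_1)$ and $\Lambda_t(\theta_1)$ is positive exactly when one of its positively weighted signals equals one. The ratio of the two probabilities therefore tends to $N_t/t$ as $\delta\to0$.

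(c) Fix an integer $M>t+1$. The function

$$\phi(c)=M^{-1}e^{(t-1/2)c}+(1-M^{-1})e^{-c}$$

satisfies $\phi(0)=1$, $\phi'(0)<0$, and $\phi(\infty)=\infty$. Choose $c>0$ with $\phi(c)=1$.

Let signals be uniform on $\{1,\dots,M\}$ under $\theta^*$. For $\theta\in S=\{1,\dots,M\}$, set $f(\theta,s)=(t-\frac12)c$ if $s=\theta$, and $f(\theta,s)=-c$ otherwise. The choice of $c$ makes these log-likelihood ratios of probability distributions.

In $G_{i,\tau}$, the signal $s^i_\tau$ has weight one and all others have total weight $\tau-1$. Hence $G_{i,\tau}(s^i_\tau)\ge c/2$. In contrast, $m$ distinct signals give $\sup_S\Lambda_m\le(t-\frac12)c-(m-1)c<0$. They are distinct with probability at least $1-m^2/M$, and $M$ is arbitrary. ∎

By part (a), any tail bound for a likelihood ratio surface, parametric or not, applies to every agent at the cost of a factor $\bar n$. This factor is optimal for $n=2,3,4,6,8,9,\dots$, and asymptotically optimal in general.

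Part (c) shows that no general inequality of this kind can credit an agent with even one more observation than she has in isolation. With flat priors, all agents may be wrong through time $t$, even on the complete graph, although the centralized estimate is right with high probability at time $\lceil(t+1)/n\rceil$.

## IV. Consistency

We now allow arbitrary observation models. We first bound an agent's errors by those of the polling observer.

*Theorem 2:* For every network and all $i,t,S,x$,

$$P_{S,x}[G_{i,t}]\le\frac{12D}{w_*}\,P_{S,x}[\Lambda^z_t]. \tag{4}$$

If $\Lambda^z_t$ is consistent, then so is every agent. The same holds for strong consistency.

*Proof:* Condition on the signals, and suppose that $G_{i,t}(\theta)>x$ for some $\theta\in S$. Let $Q$ be the distribution under which $J_1,\dots,J_t$ are independent with $Q(J_\tau=j)=[W^{t-\tau}]_{ij}$. Under $Q$,

$$Y=\sum_{\tau\le t}f_{J_\tau}(\theta,s_\tau^{J_\tau})-G_{i,t}(\theta)$$

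is a sum of independent, finite, centered variables $Y_\tau$.

Each atom of $Y_\tau$ has probability at least $w_*$, so $Y_\tau^2\le\mathbb E_QY_\tau^2/w_*$. It follows that $\mathbb E_QY_\tau^4\le(\mathbb E_QY_\tau^2)^2/w_*$, and hence that $\mathbb E_QY^4\le(3/w_*)(\mathbb E_QY^2)^2$. Since $\mathbb E_Q|Y|=2\mathbb E_QY^+$, the Hölder and Cauchy–Schwarz inequalities give

$$(\mathbb E_QY^2)^3\le(\mathbb E_Q|Y|)^2\,\mathbb E_QY^4\le4\,Q(Y>0)\,\mathbb E_QY^2\,\mathbb E_QY^4.$$

Thus $Q(Y\ge0)\ge w_*/12$. This also holds if $Y$ vanishes identically.

By (1), the density of $Q$ with respect to i.i.d. sampling from $z$ is at most $D$. Therefore

$$\mathbb P\Big(\sup_S\Lambda^z_t>x\ \Big|\ \text{signals}\Big)\ge\frac{w_*}{12D}\quad\text{on the event }\Big\{\sup_SG_{i,t}>x\Big\}. \tag{5}$$

Taking expectations proves (4) and the claim about consistency.

Finally, suppose that $\sup_SG_{i,t}>x$ infinitely often with positive probability. By (5) and the reverse Fatou lemma, applied conditionally on the signals, the same is true of $\sup_S\Lambda^z_t$. This proves the last claim. ∎

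Theorem 2 contains the consistency theorem of [1] for the maximizer of (2), and makes it almost sure. Indeed, under the assumptions of [1], the concave functions $\Lambda^z_t/t$ converge almost surely, uniformly on small spheres around $\theta^*$, to a negative limit. Concavity extends the bound to all points outside the sphere.

For the converse, we need a comparison in the other direction. Group the signals into *classes*, so that signals in the same class have the same observation model.

*Lemma 2:* Let $F$ be a weighted sum of log-likelihood ratios of finitely many independent signals, with weights in $[w_*,1]$. Let $T_a$ be the total weight of class $a$. Let $\bar\Lambda_a$ be the average log-likelihood ratio of $m_a$ signals of class $a$, all these signals being independent. If $0<u\le T_a/m_a\le w_*/2$ for every $a$, then

$$P_{S,x}\Big[\sum_aT_a\bar\Lambda_a\Big]\le4(2+1/u)\,P_{S,x}[F].$$

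We can now state the characterization.

*Theorem 3:*

(a) The set $\mathcal Z$ is convex.

(b) For a network $W$ with centrality vector $z$, the following are equivalent:

- (i) $z\in\operatorname{int}\mathcal Z$.
- (ii) On every network sufficiently close to $W$ with the same graph, all agents are consistent.
- (iii) On every network sufficiently close to $W$ with the same graph, some agent is consistent.

(c) All agents are consistent on all networks if and only if $\mathcal Z=\Delta^\circ$.

(d) For identical agents, the following are equivalent: $\Lambda_t$ is consistent; $\Lambda^c_t$ is consistent; some agent is consistent on some network; all agents are consistent on all networks.

*Proof:* (a) Let $\zeta,\tilde\zeta\in\mathcal Z$ and $0<\beta<1$. A polling sample for $\beta\zeta+(1-\beta)\tilde\zeta$ is the union of polling samples for $\zeta$ and $\tilde\zeta$. Their sizes are binomial, are independent of the two sampled sequences, and tend to infinity in probability. The claim follows because the supremum of a sum is at most the sum of the suprema.

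(b) Since $z$ depends continuously on $W$, Theorem 2 shows that (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii). For $\zeta$ near $z$, the matrix

$$I-\operatorname{diag}(z_j/\zeta_j)\,(I-W)$$

is a network near $W$, with the same graph and with centrality vector $\zeta$. So for a small $\eta>0$, there are $n$ networks with centralities $z^l=(1-\eta)z+\eta e_l$, each having a consistent agent. Here $e_l$ is the $l$th unit vector. Let $G^l_t$ and $T^l_t$ be the function (2) and the total weights of that agent. Let $w_*$ be the smallest of the $n$ constants defined by (1).

The simplex with vertices $z^1,\dots,z^n$ contains $z$ in its interior. We show that each of its interior points $\zeta$ belongs to $\mathcal Z$.

Consider a polling sample of size $m$ for $\zeta$. Let $m_j$ be the number of signals from agent $j$, and let $\bar\Lambda_j$ be their average log-likelihood ratio. Put $t=\lfloor\gamma m\rfloor$, where $\gamma=w_*\min_j\zeta_j/4$. We have $m_j/m\to\zeta_j$ and $T^l_t/t\to z^l$. Hence, with probability tending to one, both of the following hold:

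- $(m_j/m)_j=\sum_l\beta_lT^l_t/t$ for some probability vector $\beta$.
- $u\le[T^l_t]_j/m_j\le w_*/2$ for all $l$ and $j$, where $u=\gamma\min_{l,j}z^l_j/2$.

On this event,

$$\frac tm\Lambda^\zeta_m=\sum_l\beta_l\sum_j[T^l_t]_j\bar\Lambda_j.$$

Let $x>0$. Since $t\le m$, if $\Lambda^\zeta_m(\theta)>-x$ then one of the inner sums exceeds $-x$ at $\theta$. Apply Lemma 2 conditionally on the polled indices, with one class for each agent. This gives

$$P_{S,-x}[\Lambda^\zeta_m]\le o(1)+4(2+1/u)\sum_lP_{S,-x}[G^l_t].$$

For $S=\{\theta:d(\theta,\theta^*)\ge\epsilon\}$, the right side tends to zero. This proves (i).

(c) Every $\zeta\in\Delta^\circ$ is the centrality vector of the network whose rows all equal $\zeta$. The claim therefore follows from (b).

(d) Consistency of $\Lambda_t$ implies the other three statements, by Theorem 1 and because $\Lambda^c_t$ is distributed as $\Lambda_{nt}$.

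Conversely, suppose that $F_t=G_{i,t}$ or $F_t=\Lambda^c_t/n$ is consistent. In the second case, take $w_*=1/n$. In both cases the total weight is $t$. Apply Lemma 2 with a single class and $t=\lfloor w_*m/2\rfloor$. For $x>0$ and large $m$,

$$P_{S,-x}[\Lambda_m]\le P_{S,-x}[(t/m)\Lambda_m]\le4(2+4/w_*)\,P_{S,-x}[F_t].$$

Hence $\Lambda_m$ is consistent. ∎

Part (c) gives the weakest possible hypothesis for consistency regardless of the network. By part (d), this hypothesis reduces to centralized consistency when the agents are identical. The next section shows that it does not do so under the local identification problems that motivate [1].

## V. Consistency and Network Topology

Theorem 3 shows that $\mathcal Z$ is convex. We now show that convexity is the only restriction on its interior, even in analytic models.

Fix a nonempty closed convex set $K\subseteq\Delta$, and define the closed convex cone

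$$\Gamma=\{(a,\omega,b)\in\mathbb R\times\mathbb R\times\mathbb R^n:\ \zeta'b\ge0\text{ for all }\zeta\in K\}.$$

It has nonempty interior, since every $b\ge0$ is allowed. We identify $\xi=(a,\omega,b)\in\Gamma$ with $\theta=\xi/\sqrt{1+\|\xi\|^2}$. The parameter space $\Theta$ is then the intersection of $\Gamma$ with the open unit ball, which is bounded and convex.

Let $h=\operatorname{arsinh}\circ\operatorname{arsinh}\circ\operatorname{arsinh}$, and put $H_j=(h(a),h(\omega),h(b_j))$. A signal of agent $j$ is a triple $s=(x,y,v)$, where

$$x\sim\text{Uniform}[0,2\pi),\qquad y\,|\,x\sim\mathcal N(a\sin\omega x,\ e^{2b_j}),\qquad v\sim\mathcal N(H_j,I_3),$$

and $v$ is independent of $(x,y)$. Thus the agents sample a common sinusoid, each with her own noise level, and also take weak direct readings of the parameters. Up to a constant,

$$\log\ell_j(s|\theta)=-b_j-\tfrac12e^{-2b_j}(y-a\sin\omega x)^2-\tfrac12\|v-H_j\|^2. \tag{6}$$

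This function is analytic in $\theta$. On compact subsets of $\Theta$, it and each of its derivatives are bounded by a multiple of $1+y^2+\|v\|^2$. Agent $j$ can identify $(a,\omega,b_j)$ and nothing else, so the parameter is globally but not locally identifiable. Hence every assumption of [1] except concavity holds at every interior $\theta^*$. Since $h'>0$, the centralized Fisher information $\mathcal I_c(\theta^*)$ is nonsingular.

Uniform priors are proper in this model. For $\lambda\le1$, Jensen's inequality gives $\mathbb Ee^{\lambda G_{i,t}(\theta)}\le1$, so the beliefs can almost surely be normalized to probability densities.

*Lemma 3:* In this model, the following hold for every interior $\theta^*$.

(a) Give fixed nonnegative weights, not all zero, to finitely many independent signals, and let $T_j$ be the total weight on agent $j$. If $T/\sum_jT_j\notin K$, then the weighted log-likelihood is almost surely unbounded above.

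(b) The sequence $\Lambda^\zeta_t$ is strongly consistent if $\zeta\in\operatorname{int}K$, and $\Lambda^c_t$ is strongly consistent if $\mathbf1/n\in K$. In both cases a maximizer almost surely exists for all large $t$.

*Theorem 4:* For every nonempty closed convex $K\subseteq\Delta$, the model (6) has the following properties at every interior $\theta^*$.

(a) $\operatorname{int}K\subseteq\mathcal Z\subseteq K$.

(b) If $z\in\operatorname{int}K$, every agent is strongly consistent. If $z\notin K$, every agent's belief is almost surely unbounded at all large times.

(c) If $\mathbf1/n\in K$, the centralized maximum likelihood estimator $\hat\theta^c_t$ is strongly consistent, and

$$\sqrt t\,(\hat\theta^c_t-\theta^*)\xrightarrow{d}\mathcal N\big(0,\mathcal I_c(\theta^*)^{-1}\big).$$

Otherwise, the centralized likelihood is almost surely unbounded at every time $t\ge1$.

(d) If $K=\{\mathbf1/n\}$, then on every network, every agent's belief is almost surely unbounded at all large times. If $W$ is doubly stochastic, this holds at every time $t\ge1$.

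*Proof:* (a) The first inclusion is Lemma 3(b). If $\zeta\notin K$, the proportions in the polling sample eventually lie outside $K$. Lemma 3(a), applied conditionally on the polled indices, then shows that $\zeta\notin\mathcal Z$.

(b) The first claim follows from Lemma 3(b) and Theorem 2. The second follows from Lemma 3(a), because $T_{i,t}/t\to z$ and $K$ is closed.

(c) Lemma 3 gives everything except the limit distribution. For that we use [14, Theorem 5.39]. It states that a consistent maximum likelihood estimator at an interior point has this limit, provided the model is differentiable in quadratic mean, the log-density is locally Lipschitz with a square-integrable constant, and the Fisher information is nonsingular. The last two conditions were checked above. The first holds because the densities are positive and smooth, with continuous Fisher information [14, Lemma 7.6].

(d) If $z\ne\mathbf1/n$, apply (b). Otherwise $W$ is doubly stochastic. Suppose that the row vector $T_{i,t}$ has equal entries for some $t\ge1$. Then

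$$0=T_{i,t}(I-W)=e_i'(I-W^t).$$

But agent $i$ has a neighbor $j\ne i$, and $[W^t]_{ij}\ge w_{ii}^{t-1}w_{ij}>0$. This is a contradiction. Hence $T_{i,t}/t\notin K$, and Lemma 3(a) applies. ∎

Parts (c) and (d) together give the separation announced in the introduction. When $K=\{\mathbf1/n\}$, the centralized estimator is consistent and efficient. Yet no choice of graph or weights makes any agent consistent, and at large times every sequence that maximizes her belief leaves all compact subsets of $\Theta$.

The mechanism is simple. A rapidly oscillating sinusoid fits the data almost exactly, so shrinking one agent's noise level raises the likelihood. The constraint $\sum_jb_j\ge0$ then forces the other noise levels up. When all agents have exactly the same total weight, the loss offsets the gain. Geometric pooling does not sustain this exact balance, even with doubly stochastic weights, because recent signals have not yet spread through the network.

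The reverse separation also occurs. Given any network that is not doubly stochastic, let $K$ be a small closed ball around $z$ that excludes $\mathbf1/n$. Then all agents are strongly consistent, while the centralized maximum likelihood estimator never exists.

## VI. Conclusions

We characterized when the modes of geometrically pooled beliefs are consistent, in Wald's sense, on all strongly connected networks. The condition is that ordinary maximum likelihood be consistent under every positive polling distribution. For identical agents it is equivalent to centralized consistency. For heterogeneous agents it is strictly stronger, and consistency can depend on the network through an arbitrary convex set of centrality vectors.

Our criterion for a single network concerns consistency that survives small changes of the weights, and it does not classify every network on the boundary of $\mathcal Z$. The negative results concern the mode, and they do not preclude concentration of the mass of the beliefs.

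## Appendix: Omitted Proofs

*Proof of Lemma 1:* The case $k=1$ is trivial. Suppose next that $k\in\{2,3\}$. By relabeling the copies, assume that $p_{l1}\ge\dots\ge p_{lk}$ for each $l$. This vector is then a mixture of the uniform distributions on $\{1,\dots,h\}$, $h\le k$, with some coefficients $\alpha_{lh}$.

Let $\kappa_l:[0,1)\to\{1,\dots,k\}$ be the nonincreasing right-continuous step function that equals $h$ on an interval of length $\alpha_{lh}$. Then

$$\sum_{l,h}p_{lh}X_{lh}=\int_0^1A(u)\,du,\qquad A(u)=\sum_l\frac1{\kappa_l(u)}\sum_{h\le\kappa_l(u)}X_{lh}.$$

Divide $[0,1)$ into finitely many consecutive intervals on which all the $\kappa_l$ are constant. Let $A_r$ and $\kappa_{l,r}$ be the values on the $r$th interval. Let $E_r$ be the event that $r$ is the first index with $\sup_SA_r>x$. The probability to be bounded is at most $\sum_r\mathbb P(E_r)$. Put $F=\sum_lX_{l1}$. Since the events $E_r$ are disjoint, it suffices to show that

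$$\mathbb P(E_r)\le k\,\mathbb P\Big(E_r\cap\Big\{\sup_SF>x\Big\}\Big). \tag{7}$$

Let $\sigma$ exchange the first two copies simultaneously in all rows $l$ with $\kappa_{l,r}=2$. Let $\rho$ shift the three copies cyclically in all rows with $\kappa_{l,r}=3$. Both maps preserve the joint distribution. Because the $\kappa_l$ are nonincreasing, they also preserve $A_1,\dots,A_r$, and hence $E_r$.

On $E_r$, choose $\theta\in S$ with $A_r(\theta)>x$. All terms of $A_r(\theta)$ are finite.

If $k=2$, then $F(\theta)$ and its image under $\sigma$ have average $A_r(\theta)$. One of them exceeds $x$, which gives (7).

If $k=3$, the six images of $F(\theta)-A_r(\theta)$ under the maps $\sigma^a\rho^b$, with $a\in\{0,1\}$ and $b\in\{0,1,2\}$, have the form $c_q\pm y$. Here $y\ge0$, $c_1\ge c_2\ge c_3$, and $c_1+c_2+c_3=0$. At least two of them are nonnegative. Indeed, $c_1+y\ge0$, and if $c_2+y<0$, then $c_1=-c_2-c_3>2y$, so that $c_1-y\ge0$. Summing over the six maps gives $2\,\mathbb P(E_r)\le6\,\mathbb P(E_r\cap\{\sup_SF>x\})$, which is (7).

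For general $k$, add copies of weight zero so that $k=\bar k$, and write $k=k_1k_2$ with $k_1\in\{2,3\}$. Divide each row into $k_2$ blocks of size $k_1$. Apply the case already proved, treating each block, scaled by its total weight, as a row. At the cost of a factor $k_1$, each block is replaced by one copy carrying the block's weight. This leaves $k_2$ copies in each row, and induction completes the proof. ∎

*Proof of Lemma 2:* Fix a class $a$, and put $u_a=T_a/m_a$. Lay the weights of this class end to end, so that they divide $[0,T_a]$ into intervals, called *slots*. Divide the same interval into $m_a$ *cells* of length $u_a$, one for each signal in $\bar\Lambda_a$.

Each slot has length between $2u_a$ and $1$. It therefore contains a whole cell and overlaps at most $2+1/u$ cells. Each cell overlaps at most two slots.

For a given slot, let $\alpha$ and $\beta$ be the lengths of its overlaps with the cells that straddle its left and right endpoints. Set these to zero when there is no such cell. Distribute the length of the slot among cells in two ways:

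| | Left straddling cell | First whole cell | Other whole cells | Right straddling cell |
|---|---|---|---|---|
| First allocation | $0$ | $u_a+\alpha-\beta$ | $u_a$ each | $2\beta$ |
| Second allocation | $2\alpha$ | $u_a-\alpha+\beta$ | $u_a$ each | $0$ |

All amounts are nonnegative, and in each allocation they sum to the length of the slot. Within one allocation, no cell receives positive weight from two slots. On average over the two allocations, every cell receives $u_a$.

Do this for all classes, and let $F'$ and $F''$ be the two resulting weighted sums of log-likelihood ratios. Then $\sum_aT_a\bar\Lambda_a=(F'+F'')/2$, so the probability to be bounded is at most $P_{S,x}[F']+P_{S,x}[F'']$.

Each of $F'$ and $F''$ splits every term of $F$ among at most $k=\lfloor2+1/u\rfloor$ independent copies. By Lemma 1, each of the two probabilities is at most $2k\,P_{S,x}[F]$. ∎

*Proof of Lemma 3:* (a) Separate $T/\sum_jT_j$ strictly from $K$ by a hyperplane, and subtract a multiple of $\mathbf1$ from its normal vector. After rescaling, this gives a vector $b^0$ with $\|b^0\|_\infty\le1$, $T'b^0<0$, and $\zeta'b^0\ge0$ for all $\zeta\in K$.

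Write the signals as $(x_r,y_r,v_r)$, $r=1,\dots,N$. For each integer $M\ge2$, the base-$M$ digits of the numbers $x_r/2\pi$ are independent and uniform. The $N$ digits in a given position form a word in $\{0,\dots,M-1\}^N$. The probability that some word is absent from the first $M^{N+1}$ positions is at most

$$M^N(1-M^{-N})^{M^{N+1}}\le M^Ne^{-M}.$$

By the Borel–Cantelli lemma, almost surely every word is present for all large $M$.

Fix $a=1+\max_r|y_r|$, and choose $\varphi_r\in[0,2\pi)$ with $a\sin\varphi_r=y_r$. For large $M$, the word formed by the leading digits of the numbers $\varphi_r/2\pi$ occurs in some position $k+1\le M^{N+1}$. Then $\omega=M^k$ satisfies

$$|y_r-a\sin\omega x_r|\le2\pi a/M\qquad\text{for all }r.$$

Take $b=(\log M)\,b^0$, so that $(a,\omega,b)\in\Gamma$. Since $e^{-2b_j}\le M^2$, the second term of (6) remains bounded as $M\to\infty$. Since $1\le\omega\le M^{M^{N+1}}$, we have $\|H_j\|=O(\log\log M)$. The weighted log-likelihood is therefore at least

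$$|T'b^0|\log M-O\big((\log\log M)^2\big),$$

which tends to infinity.

(b) Since $\frac12\|v-H_j\|^2\ge\frac14\|H_j\|^2-\frac12\|v\|^2$, equation (6) gives

$$f_j(\theta,s)\le-b_j-\tfrac14\|H_j\|^2+g_j(s),$$

where $g_j$ is integrable and does not depend on $\theta$.

Let $\Lambda$ be either of the two log-likelihood ratios. Let $m$ be its number of signals, and $m_j$ the number from agent $j$. Almost surely, the vector $(m_j/m)_j$ converges to a positive vector $\zeta$ and eventually belongs to $K$. From then on, $\sum_jm_jb_j\ge0$ throughout $\Theta$. By the strong law, there are constants $c,C>0$ such that, almost surely for all large $m$,

$$\Lambda(\theta)/m\le C-c\sum_j\|H_j\|^2\qquad\text{for all }\theta\in\Theta.$$

The right side tends to $-\infty$ as $\|\xi\|\to\infty$. It is therefore at most $-1$ outside some compact set $\Theta_0\subset\Theta$ containing $\theta^*$.

On $\Theta_0$, the functions $f_j$ are continuous in $\theta$ and have integrable envelopes. The strong law thus holds uniformly there [14, Example 19.8], and $\Lambda/m$ converges uniformly to $\sum_j\zeta_j\mathbb Ef_j(\theta,s^j_1)$. This limit is continuous. By Jensen's inequality and global identifiability, it is negative except at $\theta^*$. Strong consistency follows. Since $\Lambda(\theta^*)=0$, the supremum of $\Lambda$ is eventually attained in $\Theta_0$. ∎
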